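# Tight Limits on Information Flow for Layer Freezing in Continual Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A common defense against catastrophic forgetting is to freeze some layers while a new task is learned. Andle and Yasaei Sekeh choose these layers by the information flow between consecutive layers, and bound the resulting forgetting by a quantity of the form $B=\frac12\lambda C^2$, where $\lambda$ is a curvature and $C$ is a distance. We determine how far such guarantees can be improved for two tasks under squared loss.

Suppose some choice of layers avoids forgetting. A rule that uses information flow to freeze a prescribed number of layers can still forget all of $B$, even when every layer is almost fully sensitive. If the number is unrestricted, the optimal guarantee in the lazy regime is exactly $B/5$. It is attained by the better of two runs: freezing no hidden layer, and freezing all $L$ of them. Improving on it takes $\Omega(2^L)$ trial runs, even with all activations and the old task's Hessian in hand, and is NP-hard given all the weights. The same rule remains optimal when some forgetting is unavoidable. The lower bounds hold for exact gradient flow on ReLU networks.

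## 1 Introduction

A network trained on a new task tends to lose accuracy on earlier ones. Continual learning methods often respond by freezing part of the network, and so they must decide which part.

Andle and Yasaei Sekeh [1] base this decision on *information flow*, the average class-conditional correlation between the filters of consecutive layers. Their Theorem 5 bounds the forgetting after a fully sensitive layer is frozen, in terms of the curvature of the old loss and the distance the weights travel. Their Theorems 1 and 4 state that forgetting obeys a bound that decreases as sensitivity grows. Their method accordingly protects the $n$ most connected layers.

We study the limits of this approach through two questions:

1. *How much does information flow reveal about the forgetting that follows from freezing a set of layers?*
2. *What is the best guarantee available to any rule for choosing that set?*

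Our contributions are:

- Showing that a trained network can be widened, without changing its function, so that its forgetting depends on the frozen set in a prescribed way that information flow cannot detect.
- Proving that the better of full fine-tuning and linear probing forgets at most one fifth of the curvature bound, whenever training is lazy and some frozen set avoids forgetting.
- Proving matching information-theoretic and computational lower bounds, at every level of unavoidable forgetting.
- Characterizing all the ways in which lazy forgetting can depend on the frozen set.

**Organization:** Section 2 gives the setting. Section 3 states the results and the main ideas behind them. Section 4 discusses earlier work, Section 5 gives a two-layer example, and Section 6 discusses scope. Full proofs are in the appendices.

## 2 Problem Formulation

There is an old task $T_1$ and a new task $T_2$. Task $T_t$ consists of $N_t$ examples $(x,y)\in\mathbb R^d\times\mathbb R$, and all $N_1+N_2$ inputs are distinct. A class is a maximal set of examples of one task that share a label. We write $\|\cdot\|$ for Euclidean and operator norms, and $\|v\|_W^2=v^\top Wv$.

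*Notations:*

- $F_\omega$: a fully connected ReLU network with biases, $L\ge2$ hidden layers and an affine scalar head. As in [1], its units are called filters.
- $f^{(l)}(x)$: the activations of layer $l\in[L]=\{1,\dots,L\}$, with $f^{(0)}(x)=x$.
- $\ell_t(\omega)=\frac12\sum_{(x,y)\in T_t}(F_\omega(x)-y)^2$: the loss. Up to a constant, each term is the correlation loss $-yF$ of [1] plus $\frac12F^2$.
- $\Delta_t(f^{(l)},f^{(l+1)})$: the connectivity of [1]. It is the absolute class-conditional Pearson correlation on $T_t$, averaged over pairs of filters from the two layers. Correlation with a constant counts as zero.

**Definition 1** (Checkpoint). A *checkpoint* is a network $\omega^*$, together with the tasks, such that $\ell_1(\omega^*)=0<\ell_2(\omega^*)$ and no preactivation vanishes at an example. A *widening* of it is a checkpoint obtained by adding filters that computes the same function on $\mathbb R^d$.

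**Definition 2** (Forgetting). A *mask* is a set $S\subseteq[L]$. Run gradient flow on $\ell_2$ from $\omega^*$, keeping the weights and biases of the layers in $S$ fixed. The head is always trained. If the flow converges to $\omega_S$, the forgetting is $O(S)=\ell_1(\omega_S)$. We put $O^*=\min_SO(S)$.

Thus $S=\emptyset$ is full fine-tuning and $S=[L]$ is linear probing.

Let $J_t$ be the Jacobian at $\omega^*$ of the outputs on $T_t$, and let $r$ be the vector of residuals $y-F_{\omega^*}(x)$ on $T_2$. The Hessian of $\ell_1$ at $\omega^*$ is $H=J_1^\top J_1$. Linearized training moves the weights by $\delta_S$, the shortest solution of $J_2\delta=r$ that vanishes on the layers in $S$. When $\delta_{[L]}$ exists, so does every $\delta_S$, and we define

$$
\widehat O(S)=\tfrac12\|\delta_S\|_H^2,\qquad \lambda=\|H\|,\qquad C=\max_S\|\delta_S\|=\|\delta_{[L]}\|,\qquad B=\tfrac12\lambda C^2 .
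$$

Clearly $\widehat O(S)\le B$. This is the bound of [2], and it is the form taken by Theorem 5 of [1] at exact convergence and without label weights. Those papers use the distance traveled in the run at hand. A lower bound on forgetting in terms of the largest distance is only stronger.

**Definition 3** (Lazy Checkpoint). A checkpoint is *$\varepsilon$-lazy* if, for every $S$, both $\delta_S$ and $\omega_S$ exist and

$$
\ell_2(\omega_S)=0,\qquad \|\omega_S-\omega^*-\delta_S\|\le\varepsilon C,\qquad |O(S)-\widehat O(S)|\le\varepsilon B .
$$

Every mask then learns the new task perfectly, so masks can be compared by forgetting alone.

**Definition 4** (Information-Flow Rule). The *profile* of a checkpoint consists of:

- both tasks and the architecture;
- the output and every activation, as functions on $\mathbb R^d$;
- all derivatives at $\omega^*$ of $\omega\mapsto F_\omega(x)$, for the inputs $x$ of $T_1$.

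An *information-flow rule with $k$ trials* is a possibly randomized procedure that receives the profile and adaptively names $k$ masks. For each one it is told an adversarially chosen number within $\varepsilon B$ of $O(S)$. It then outputs a mask.

The profile determines $\Delta_1$, $\Delta_2$ and every other dependence measure between layers, including mutual information. It also determines the Hessian and Fisher information of the old task.

## 3 Layer Freezing Performance Study

We first show how little the profile says about forgetting. We then analyze a simple rule and prove that it is optimal.

### 3.1 Information Flow Analysis

**Definition 5** (Switch System). A *switch system* consists of $q\ge1$ jointly solvable equations $\langle\phi_j,u\rangle=1$ in $u\in\mathbb R^p$, sets $A_1,\dots,A_q\subseteq[L]$, and a nonnegative diagonal $p\times p$ matrix $Q$ with $\|Q\|=1$. A mask $S$ switches on equation $j$ when $A_j\subseteq S$. We write $u_S$ for the shortest solution of the equations that $S$ switches on.

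**Theorem 1.** *Take a switch system, any checkpoint with $N_1\ge\operatorname{rank}Q$ and $N_2\ge q+1$, and $\varepsilon>0$. The checkpoint has an $\varepsilon$-lazy widening with*

$$
\big|2O(S)-\|Qu_S\|^2\big|\le\varepsilon\ \text{ for all }S,\qquad \big|2B-\|u_{[L]}\|^2\big|\le\varepsilon .
$$

*In addition:*

*(i) The widenings for all choices of $A_1,\dots,A_q$ can be given exactly the same profile.*

*(ii) Their connectivities can at the same time be kept within $\varepsilon$ of the original ones. If every class has at least three examples, they can instead be placed within $\varepsilon$ of any prescribed numbers $\eta_{tl}\in[0,1]$.*

*(iii) For rational input, and without requirement (ii), the widening can be computed in polynomial time.*

Take $p=1$, and let each singleton $\{l\}$ switch on the equation $u=1$. This gives the following.

**Corollary 1.** *Suppose a checkpoint has $N_2>L$ and at least three examples per class. Then it has an $\varepsilon$-lazy widening in which all connectivities are at least $1-\varepsilon$ and $O(\emptyset)\le\varepsilon B$, while $O(S)\ge(1-\varepsilon)B$ for every nonempty $S$.*

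So the curvature bound is sharp for almost fully sensitive layers. Prescribing other connectivities in (ii) shows that no range of connectivity improves it by a constant factor.

### 3.2 Forgetting Analysis of Two Runs

The *two-run rule* tries $S=\emptyset$ and $S=[L]$ and keeps the better result. Its guarantee is described by

$$
\Gamma(\beta)=\max\ \min\big\{\|v_1\|_W^2,\ \|v_1+v_2+v_3\|_W^2\big\}. \tag{1}
$$

The maximum is over matrices $0\preceq W\preceq I$ and pairwise orthogonal $v_1,v_2,v_3\in\mathbb R^3$ with $\sum_i\|v_i\|^2=1$ and $\|v_1+v_2\|_W^2\le\beta$. Higher dimensions give the same value, since $W$ can be compressed to a three-dimensional subspace containing the $v_i$.

**Theorem 2.** *The function $\Gamma$ is nondecreasing and right-continuous, and for $\beta\in[0,1]$,*

$$
\tfrac15(1+4\beta)\le\Gamma(\beta)\le\tfrac15\big(1+\sqrt{2\beta}\big)^2 .
$$

*In particular $\Gamma(0)=\frac15$. If $\delta_{[L]}$ exists and a mask $S$ has $\widehat O(S)\le\beta B$, then*

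*(a) $\min\{\widehat O(\emptyset),\widehat O([L])\}\le\Gamma(\beta)B$;*

*(b) $\frac45\widehat O(\emptyset)+\frac15\widehat O([L])\le\frac15(1+\sqrt{2\beta})^2B$;*

*(c) $\widehat O(\emptyset)\le\widehat O(S)+\frac13B$.*

On an $\varepsilon$-lazy checkpoint with $O^*\le(\beta+\varepsilon)B$, the two-run rule therefore forgets at most $(\Gamma(\beta+2\varepsilon)+\varepsilon)B$. The factor tends to $\Gamma(\beta)$ as $\varepsilon\to0$.

At $\beta=0$, part (b) gives the same guarantee in expectation to a rule that looks at nothing. It freezes every layer with probability $1/5$, and no layer otherwise.

### 3.3 Lower Bounds on Finding the Optimal Freezing Mask

**Theorem 3.** *Fix $\varepsilon>0$ and any checkpoint with $N_1\ge5$ and $N_2\ge L+3$. In each case below there is a finite family of $\varepsilon$-lazy widenings with a common profile. Probabilities are over a uniformly random member and the rule's own randomness.*

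*(a) Let $\beta\in[0,1)$. Every member has $O^*\le(\beta+\varepsilon)B$. Yet every information-flow rule with $k$ trials outputs a mask $S$ with*

$$
\Pr\big[O(S)\ge(\Gamma(\beta)-\varepsilon)B\big]\ \ge\ 1-\frac{k+1}{2^L-1}.
$$

*(b) Let $1\le n<L$. Every member has a mask of size $n$ that forgets at most $\varepsilon B$. Yet every information-flow rule whose $k$ trials and output all freeze at least $n$ layers has*

$$
\Pr\big[O(S)\ge(1-\varepsilon)B\big]\ \ge\ 1-(k+1)\Big/\binom Ln .
$$

*In both cases the connectivities can be chosen as in Theorem 1(ii).*

Beating two runs with constant probability thus requires trying a constant fraction of all masks. A rule could also inspect the weights or the gradients of the new task. It then meets the same thresholds for computational reasons.

**Theorem 4.** *Fix $\beta\in[0,1)$ and a sufficiently small $\varepsilon>0$. Given an $\varepsilon$-lazy checkpoint with rational weights and data, it is NP-hard to distinguish*

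*(a) $O^*\le(\beta+\varepsilon)B$ from $O^*\ge(\Gamma(\beta)-\varepsilon)B$;*

*(b) $\min_{|S|=n}O(S)\le\varepsilon B$ from $\min_{|S|=n}O(S)\ge(1-\varepsilon)B$, where $n$ is part of the input.*

*In each case it is also NP-hard to find a mask below the upper threshold, of size $n$ in (b), when the first alternative is promised.*

Theorem 2 rests on a single orthogonality relation. Our last result shows that lazy forgetting obeys no further constraint.

**Theorem 5.** *A function $g$ on masks is a limit of $O(\cdot)/B$ along $\varepsilon$-lazy checkpoints with $\varepsilon\to0$ if and only if $g(S)=\|d_S\|_W^2$ for some $0\preceq W\preceq I$ and vectors $d_S\in\mathbb R^{2^L}$ satisfying*

$$
\|d_{[L]}\|=1,\qquad \langle d_S,d_{S'}\rangle=\|d_S\|^2\quad\text{whenever }S\subseteq S'. \tag{2}
$$

*Every such $g$ is approached by widenings of any checkpoint with $N_1,N_2>2^L$. In particular, the constant $\frac13$ in Theorem 2(c) is sharp.*

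### 3.4 Key Components of the Proofs

*Theorem 1.*

**(I)** Each equation is assigned to one new example and written into the features seen by the head.

**(II)** A chain of twin filters lets any trainable layer of $A_j$ fit that example at negligible cost. The head has to satisfy equation $j$ only when all of $A_j$ is frozen.

**(III)** The sets $A_j$ are stored in weights that multiply the difference of two identical activations. They affect the backward pass and leave no trace in the forward pass.

*Theorems 2 and 5.* Freezing more layers shrinks an affine space of solutions. The shortest solutions therefore have orthogonal increments along any chain of masks.

*Theorems 3 and 4.* An extremal triple in (1) supplies three displacements: $v_1$, $v_1+v_2$ and $v_1+v_2+v_3$. Only the middle one forgets little. We arrange for it to occur only at a hidden mask, or only at masks that encode a satisfying assignment.

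## 4 Related Work

**Catastrophic Forgetting:** The curvature bound is due to Mirzadeh et al. [2], and [1] adapted it to frozen layers. Doan et al. [3] study forgetting in linearized networks. Evron et al. [4] analyze its worst case through orthogonal projections, and our estimate for full fine-tuning in Theorem 2 uses the same plane geometry as their two-task analysis. He, Bai and Yang [5] compare frozen with unrestricted training in a Gaussian linear model.

Knoblauch, Husain and Diethe [6] prove that optimal continual learning is NP-hard in general. Their problem is to find parameters that satisfy all tasks, and they give no approximation threshold. To our knowledge, no matching upper and lower bounds were known for the choice of a freezing mask.

**Layer Selection:** Lee et al. [7] show that the best layer to tune depends on the distribution shift. Recent scores for deciding what to protect use activation similarity [8], layerwise Hessian eigenvalues [9], or activations combined with weights [10]. Moser et al. [9] also show that the mean Fisher diagonal does not determine a layer's top eigenvalue. Viewed as layer-freezing rules in our setting, scores of the first two kinds fall under Theorem 3. Every efficiently computable score falls under Theorem 4.

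**Function-Preserving Constructions:** The closest work in spirit to Theorem 1 is that of Rosati et al. [11]. They show that mutual information does not certify resistance to fine-tuning, in part because a representation does not determine its parameter derivatives. Theorem 1 prescribes the outcome of training under all $2^L$ masks at once, while also fixing the old Hessian.

Several of our ingredients are known. We use rescaling symmetries [12], function-preserving widening [13], and large scale with cancelling duplicates to force lazy training [14]. Lemma 1 is a standard estimate in the style of [14, 15]. Filters that respond to single examples with amplified gradients appear in privacy backdoors [16]. Switch systems are related to monotone span programs [17].

## 5 An Example with Two Layers

The constant $1/5$ is already forced when $L=2$. Let

$$
v_1=\sqrt{2/5}\,e_1,\quad v_2=\sqrt{2/5}\,e_2,\quad v_3=\sqrt{1/5}\,e_3,\quad W=\text{projection onto }(e_1+e_2)^\perp. \tag{3}
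$$

Put $\phi_i=v_i/\|v_i\|^2$ and $Q=W$, written in an eigenbasis of $W$. Then $u_S$ is the sum of those $v_i$ whose equations are on. Theorem 1 gives two networks with one profile and with the following values of $O(S)/B$, to any desired accuracy.

| $(A_1,A_2,A_3)$ | $S=\emptyset$ | $S=\{1\}$ | $S=\{2\}$ | $S=\{1,2\}$ |
|---|---|---|---|---|
| $(\emptyset,\{1\},\{2\})$ | $1/5$ | $0$ | $2/5$ | $1/5$ |
| $(\emptyset,\{2\},\{1\})$ | $1/5$ | $2/5$ | $0$ | $1/5$ |

Each network has a mask that avoids forgetting, but every column averages to $1/5$. An information-flow rule without trials cannot tell the rows apart, so its expected forgetting is at least $B/5$ on one of them.

## 6 Discussion

**Analysis of the Bounds:** The proof of Theorem 4 in [1] subtracts from the curvature bound a term that grows with sensitivity and has network-dependent constants. Corollary 1 shows that, under squared loss, such a term cannot be a fixed fraction of the bound. In the lazy regime, freezing can increase forgetting by all of $B$, whereas it can decrease forgetting by at most $B/3$.

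**Top-$n$ Freezing:** Fixing the number of frozen layers in advance costs a factor of five in the worst case. Replacing correlation by mutual information, a direction suggested in [1], changes neither threshold.

**Scope:** These are worst-case results. Our checkpoints are global minimizers of the old loss, but their weights have very unequal scales, and we do not claim that ordinary training produces them. They do not contradict the experiments of [1], which partially freeze a convolutional network. The upper bounds require laziness, and $B$ is large when linear probing is badly conditioned.

## 7 Conclusion

Relative to the curvature bound, two training runs give the optimal worst-case guarantee for layer freezing in the lazy regime. Information flow cannot improve it without nearly exhaustive search, and no polynomial-time rule can improve it unless P = NP. A stronger theorem in favor of information flow will need further assumptions, for example on how the old task was trained. Whether balanced weights suffice remains open.

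## References

[1] J. Andle and S. Yasaei Sekeh. Theoretical understanding of the information flow on continual learning performance. arXiv:2204.12010, 2022.

[2] S. I. Mirzadeh, M. Farajtabar, R. Pascanu and H. Ghasemzadeh. Understanding the role of training regimes in continual learning. NeurIPS, 2020.

[3] T. Doan, M. Bennani, B. Mazoure, G. Rabusseau and P. Alquier. A theoretical analysis of catastrophic forgetting through the NTK overlap matrix. AISTATS, 2021.

[4] I. Evron, E. Moroshko, R. Ward, N. Srebro and D. Soudry. How catastrophic can catastrophic forgetting be in linear regression? COLT, 2022.

[5] J. He, L. Bai and X. Yang. Exploring the impact of parameter update magnitude on forgetting and generalization of continual learning. arXiv:2602.20796, 2026.

[6] J. Knoblauch, H. Husain and T. Diethe. Optimal continual learning has perfect memory and is NP-hard. ICML, 2020.

[7] Y. Lee et al. Surgical fine-tuning improves adaptation to distribution shifts. arXiv:2210.11466, 2022.

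[8] Z. Pang et al. Where to adapt matters: layer-selective fine-tuning for capability retention. arXiv:2610.11620, 2026.

[9] B. B. Moser et al. Layers matter: why continual learning regularization should be layer-adaptive. arXiv:2608.15901, 2026.

[10] L. Aguilar. What should we freeze? Guarded freezing: connectivity shapes the fine-tuning of pretrained models. arXiv:2609.32124, 2026.

[11] D. Rosati et al. Removing information content does not certify tamper resistance in open-weight models. arXiv:2610.09004, 2026.

[12] L. Dinh, R. Pascanu, S. Bengio and Y. Bengio. Sharp minima can generalize for deep nets. ICML, 2017.

[13] T. Chen, I. Goodfellow and J. Shlens. Net2Net: accelerating learning via knowledge transfer. ICLR, 2016.

[14] L. Chizat, E. Oyallon and F. Bach. On lazy training in differentiable programming. NeurIPS, 2019.

[15] S. Oymak and M. Soltanolkotabi. Overparameterized nonlinear learning: gradient descent takes the shortest path? ICML, 2019.

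[16] S. Feng and F. Tramèr. Privacy backdoors: stealing data with corrupted pretrained models. ICML, 2024.

[17] M. Karchmer and A. Wigderson. On span programs. Structure in Complexity Theory, 1993.

## Appendices

## A Proof of Theorem 1

**Lemma 1.** *Let $MM^\top\succeq\tau^2I$. Let $P$ be smooth on the ball $\|\xi\|\le3\|r\|/\tau$, with $P(0)=0$ and $\|\nabla P-M\|\le\kappa\le\tau/2$ there. Then gradient flow on $\frac12\|P(\xi)-r\|^2$ from $0$ stays in the ball. It converges to a solution of $P(\xi)=r$ within $6\kappa\|r\|/\tau^2$ of the shortest solution of $M\xi=r$.*

*Proof.* Put $h=P(\xi)-r$. Then $\dot\xi=-\nabla P^\top h$, so $\|\dot\xi\|\ge\frac\tau2\|h\|$ and

$$
\frac{d}{dt}\|h\|=-\frac{\|\dot\xi\|^2}{\|h\|}\le-\frac\tau2\|\dot\xi\|\le-\frac{\tau^2}4\|h\|.
$$

The path therefore has length at most $2\|r\|/\tau$. It stays in the ball and converges to some $\xi_\infty$ with $P(\xi_\infty)=r$. Also $\int\|h\|\,dt\le4\|r\|/\tau^2$.

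The component of $\dot\xi$ in $\ker M$ has norm at most $\kappa\|h\|$, so that of $\xi_\infty$ has norm at most $4\kappa\|r\|/\tau^2$. Finally,

$$
\|M\xi_\infty-r\|=\|M\xi_\infty-P(\xi_\infty)\|\le2\kappa\|r\|/\tau .
$$

Hence the component of $\xi_\infty$ in the row space is within $2\kappa\|r\|/\tau^2$ of the shortest solution. ∎

The construction uses three small parameters $\theta,\tau,\mu\in(0,1)$, chosen in that order. New weights that are not specified are zero.

**Step 1: Nonnegative equations.** List the inputs of $T_2$ as $x_0,\dots,x_{N_2-1}$, with $r_0\ne0$. For $1\le j\le q$, choose $k_j\in\{1,2\}$ so that $t_j=r_j-k_jr_0\ne0$. Let $K=\max_j|t_j|\,\|\phi_j\|_\infty$, and define nonnegative vectors in $\mathbb R^{p+1}$ by

$$
\Phi_0=(K\mathbf 1,1/\theta),\qquad \Phi_j=k_j\Phi_0+t_j(\phi_j,0)\quad(1\le j\le q),\qquad \Phi_j=0\quad(j>q).
$$

Set $A_0=\emptyset$. Call $j$ *binding* for $S$ if $j\le q$ and $A_j\subseteq S$.

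Consider the equations $\langle\Phi_j,(u,u_*)\rangle=r_j$ for binding $j$. They say exactly that $u$ solves the equations switched on by $S$ and that $u_*=\theta(r_0-K\langle\mathbf 1,u\rangle)$. Let $\bar u_S$ be their shortest solution. Every feasible $u$ has $\|u\|^2=\|u_S\|^2+\|u-u_S\|^2$. Comparing with the choice $u=u_S$ therefore gives

$$
\|\bar u_S-(u_S,0)\|\le\theta\,|r_0-K\langle\mathbf 1,u_S\rangle|. \tag{4}
$$

**Step 2: Carrier filters.** Choose $\nu\in\mathbb R^d$ so that $\langle\nu,x\rangle$ takes distinct values $s_1<\dots<s_N$ on the $N=N_1+N_2$ inputs. Choose thresholds with $b_1<s_1<b_2<\dots<b_N<s_N$. Add the filters $\max(0,\langle\nu,x\rangle-b_i)$ to layer 1. In each of the layers $2,\dots,L-1$, add $N$ filters that copy the preceding ones and add $1$. We call all of these *carriers*.

The values of the first-layer carriers on the examples form an invertible triangular matrix. So in any layer $l\ge2$, a new filter that reads only the carriers can be given any prescribed preactivations on the examples. We call the original filters and the carriers *ordinary*.

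**Step 3: Read-out and twin filters.** Define nonnegative vectors $\psi(x)\in\mathbb R^{p+1}\times\mathbb R^{N_2}$ on the examples. On $T_2$, put

$$
\psi(x_j)=(\Phi_j,\tau e_j)\quad(j\le q),\qquad \psi(x_j)=(0,e_j/\tau)\quad(j>q).
$$

On $T_1$, assign each nonzero row of $Q$, padded with zeros, to a different example, and assign $0$ to the rest.

For each coordinate $i$, add a *read-out* filter to layer $L$. Its preactivation is $\mu^{-2}\psi_i(x)$ where $\psi_i(x)>0$, and $-\mu^{-2}$ at the other examples. Its head weight is zero.

For $1\le j\le q$ and $l\in[L]$, add two *twin* filters $g^+_{j,l}$ and $g^-_{j,l}$ to layer $l$. Put

$$
D_{j,l}=g^+_{j,l}-g^-_{j,l},\qquad
G_{j,l}=\begin{cases}1/(\tau\mu^2),&l\in A_j,\\ 1/\mu,&l\notin A_j.\end{cases}
$$

In layer 1, both twins have zero weights and bias $1$. For $l\ge2$, their preactivations are

$$
z_{j,l}\pm\frac{G_{j,l-1}}{2G_{j,l}}\,D_{j,l-1},
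$$

where $z_{j,l}$ is read from the carriers and equals $1$ at $x_j$ and $-1$ at the other examples. Add $\sum_jG_{j,L}D_{j,L}$ to the head. From now on, $\omega^*$ denotes the widened network.

By induction on $l$, every $D_{j,l}$ vanishes on all of $\mathbb R^d$. Hence the function is unchanged, and no activation depends on the sets $A_j$. Every weight that depends on these sets enters or leaves a twin in a layer $l\ge2$. Such twins are inactive on $T_1$ throughout a neighborhood of $\omega^*$. So for fixed $\theta,\tau,\mu$, the whole profile is independent of the $A_j$.

**Step 4: The limit $\mu\to0$.** Write $\omega=\omega^*+\mu^2\xi$. Fix an example, and for the moment hold every ReLU in the on/off state it has at $\omega^*$. Let $E_{j,l}=G_{j,l}D_{j,l}$ and $E_{j,0}=0$. We claim that:

- the preactivations of ordinary and twin filters, and $\mu^2$ times those of read-outs, are polynomials in $(\mu,\xi)$ that at $\mu=0$ equal their nonzero values at $\omega^*$;
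- each $E_{j,l}$ is a polynomial in $(\mu,\xi)$.

We argue by induction on $l$. Changing the parameters of a filter in layer $l$ adds $\mu^2\chi$ to its preactivation, where $\chi=\langle\xi_{\rm filter},(f^{(l-1)}(x),1)\rangle$. This $\chi$ is a polynomial, because layer $l-1$ contains no read-outs. That settles ordinary filters and read-outs, whose weights at $\omega^*$ read only ordinary filters.

For twins, the additional term is $\pm E_{j,l-1}/(2G_{j,l})$, and $1/G_{j,l}\in\{\tau\mu^2,\mu\}$. Writing $\iota_{j,l}(x)\in\{0,1\}$ for the common state of the two twins, we also have

$$
E_{j,l}=\iota_{j,l}(x)\big(E_{j,l-1}+\mu^2G_{j,l}(\chi^+_{j,l}-\chi^-_{j,l})\big),\qquad \mu^2G_{j,l}\in\{1/\tau,\mu\}. \tag{5}
$$

This proves the claim.

The output is the original head applied to the original filters, plus $\sum_jE_{j,L}$, plus $\mu^2\langle\xi_{\rm head},(f^{(L)}(x),1)\rangle$. So the vector of output changes on the examples is

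$$
P(\xi)=M\xi+\mu R(\mu,\xi)
$$

for a polynomial $R$. Since $L\ge2$, equation (5) gives

$$
(M\xi)(x)=\langle\psi(x),\xi_{\rm ro}\rangle+\frac1\tau\sum_{j=1}^q\mathbf 1[x=x_j]\sum_{l\in A_j}\big\langle\xi^+_{j,l}-\xi^-_{j,l},\,(f^{(l-1)}(x_j),1)\big\rangle. \tag{6}
$$

Here $\xi_{\rm ro}$ is the block of head weights on the read-outs, $\xi^\pm_{j,l}$ are the parameter blocks of the twins, and activations are evaluated at $\omega^*$. The matrix $M$ does not depend on $\mu$.

On the ball $\|\xi\|\le3\|r\|/\tau$, the claim shows that no preactivation changes sign when $\mu$ is small. There $P$ describes the actual ReLU network, and $\|\nabla P-M\|$ is at most a constant times $\mu$.

**Step 5: Solving the limit.** Split $\xi$ into the first $p+1$ coordinates of $\xi_{\rm ro}$ and the rest. Let $M_S$ consist of the rows of $M$ for $T_2$, restricted to the parameters that $S$ leaves trainable.

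By (6), row $j$ of $M_S$ is $(\Phi_j,m_j)$, where the $m_j$ have disjoint supports. If $j$ is binding, then $\|m_j\|=\tau$. Otherwise $\|m_j\|\ge1/\tau$, because either $j>q$ or some layer of $A_j$ is trainable. In particular, $M_SM_S^\top\succeq\tau^2I$.

Write $\bar u_S=\sum_{j\text{ binding}}\alpha_j\Phi_j$, and set

$$
\xi'=\Big(\bar u_S,\sum_{j\text{ not binding}}\frac{r_j-\langle\Phi_j,\bar u_S\rangle}{\|m_j\|^2}\,m_j\Big),\qquad
\xi''=\Big(\bar u_S,\sum_{j\text{ binding}}\alpha_jm_j\Big).
$$

Both are within $c\tau$ of $(\bar u_S,0)$, with $c$ independent of $\tau$. The first solves $M_S\xi=r$, and the second lies in the row space of $M_S$. The shortest solution $\xi_S$ is the projection of $\xi'$ onto that row space. Hence $\|\xi_S-\xi''\|\le\|\xi'-\xi''\|$, and

$$
\|\xi_S-(\bar u_S,0)\|\le3c\tau. \tag{7}
$$

**Step 6: Gradient flow.** The flows in $\omega$ and in $\xi$ differ only by a rescaling of time. Apply Lemma 1 to the $T_2$ part of $P$ on the trainable coordinates. Apply it also to the linearization of that map at $0$, whose flow ends at $\delta_S/\mu^2$. For small $\mu$, both $\omega_S$ and $\delta_S$ exist and $\ell_2(\omega_S)=0$. Moreover,

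$$
(\omega_S-\omega^*)/\mu^2\to\xi_S,\qquad \delta_S/\mu^2\to\xi_S\qquad(\mu\to0).
$$

Let $M_{\rm old}$ consist of the rows of $M$ for $T_1$. By (6), $\|M_{\rm old}\xi\|=\|Qu\|$, where $u$ denotes the first $p$ coordinates of $\xi_{\rm ro}$. Since $\mu^2J_1\to M_{\rm old}$, we have $\mu^4\lambda\to1$. Consequently,

$$
2O(S)\to\|M_{\rm old}\xi_S\|^2,\qquad 2\widehat O(S)\to\|M_{\rm old}\xi_S\|^2,\qquad 2B\to\|\xi_{[L]}\|^2>0.
$$

Together with (4) and (7), this proves laziness and both estimates in the theorem. There are finitely many choices of $S$ and of the $A_j$, so one choice of $\theta,\tau,\mu$ serves for all of them. This proves (i).

**Step 7: Connectivity.** The number of filters added in Steps 2 and 3 does not depend on the widths. Between these steps we may add any number of further ordinary filters with zero outgoing weights. If we add $m$ copies of each original filter, the connectivities tend to their original values as $m\to\infty$.

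For prescribed values, let $y_1(x)=\langle\nu,x\rangle-b_1$. It is positive on the examples and nonconstant on each class. Given $y_l$, choose $y_{l+1}$ with the same two properties and with correlation $\eta_{tl}$ to $y_l$ on each class of $T_t$. This is possible because the centered functions on a class form a space of dimension at least two, and adding a constant does not affect correlation. Add $m$ filters with values $y_l$ to each layer $l$. The connectivities tend to $\eta_{tl}$ as $m\to\infty$, which proves (ii).

**Step 8: Running time.** Let "poly" denote a polynomial in the bit length of the input, including $\varepsilon$. We can take $\nu=(1,t,\dots,t^{d-1})$ for some positive integer $t\le dN^2$.

The weights read from the carriers and the vectors $u_S$, $\bar u_S$ and $(\alpha_j)$ can be obtained from rational linear systems of polynomial size. By Cramer's rule their norms are at most $2^{\rm poly}$, uniformly in $S$. Also $\|u_{[L]}\|\ge1/\|\phi_1\|$. So (4) and (7) allow us to take first $\theta$ and then $\tau$ equal to $2^{-\rm poly}$.

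The polynomials in Step 4 have degree at most a constant times $L$. The sums of the absolute values of their coefficients grow by a factor of at most $2^{\rm poly}$ per layer. The preactivations at $\omega^*$ have absolute value at least $2^{-\rm poly}$. Hence $\mu=2^{-\rm poly}$ suffices in Steps 4 and 6. None of these choices requires enumerating masks, and all weights have polynomial bit length. This proves (iii). ∎

## B Proof of Theorem 2

Let $S\subseteq S'$. The vector $\delta_{S'}$ lies in the affine space whose shortest point is $\delta_S$, so

$$
\langle\delta_S,\delta_{S'}-\delta_S\rangle=0. \tag{8}
$$

Put $W=H/\lambda$ and

$$
v_1=\delta_\emptyset/C,\qquad v_2=(\delta_S-\delta_\emptyset)/C,\qquad v_3=(\delta_{[L]}-\delta_S)/C.
$$

By (8), we have $v_1\perp v_2$, $v_1\perp v_2+v_3$ and $v_1+v_2\perp v_3$. So the $v_i$ are pairwise orthogonal, and their squared norms sum to $1$. The values of $\widehat O/B$ at $\emptyset$, $S$ and $[L]$ are the squared $W$-norms of the three partial sums. This proves (a).

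Now consider any triple that is feasible in (1). Let

$$
s=\|v_1+v_2\|_W\le\sqrt\beta,\qquad a=\|v_1+v_2\|=\|v_1-v_2\|,\qquad b=\|v_3\|,
$$

so that $a^2+b^2=1$. Since $2v_1=(v_1+v_2)+(v_1-v_2)$, the triangle inequality gives $2\|v_1\|_W\le s+a$. It also gives $\|v_1+v_2+v_3\|_W\le s+b$. Therefore

$$
4\|v_1\|_W^2+\|v_1+v_2+v_3\|_W^2\le(s+a)^2+(s+b)^2\le(1+\sqrt2\,s)^2 .
$$

This proves (b) and the upper bound on $\Gamma$. Part (c) follows from

$$
\|v_1\|_W^2-s^2\le\frac{(s+a)^2}4-s^2=\frac{a^2}3-\frac{(a-3s)^2}{12}\le\frac13 .
$$

For the lower bound on $\Gamma$, start from (3), whose partial sums have squared $W$-norms $\frac15,0,\frac15$. Multiply the $v_i$ by $\sqrt{1-\beta}$, add $\sqrt\beta\,e_4$ to $v_1$, and replace $W$ by $W\oplus1$. The three values become $\frac{1+4\beta}5$, $\beta$ and $\frac{1+4\beta}5$.

Monotonicity of $\Gamma$ is immediate. If $\beta_i\downarrow\beta$, a subsequence of maximizers for the $\beta_i$ converges to a point that is feasible for $\beta$. This gives right-continuity. ∎

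## C Proof of Theorem 3

**Lemma 2.** *For $\beta\in[0,1)$ and $\varepsilon'>0$, there are linearly independent $\phi_1,\phi_2,\phi_3\in\mathbb Q^5$ and a nonnegative rational diagonal matrix $Q$ with $\|Q\|=1$ such that the following holds. If $w_i$ is the shortest solution of $\langle\phi_1,u\rangle=\dots=\langle\phi_i,u\rangle=1$, then*

$$
\big|\|w_3\|^2-1\big|\le\varepsilon',\qquad \|Qw_2\|^2\le\beta+\varepsilon',\qquad \big|\|Qw_i\|^2-\Gamma(\beta)\big|\le\varepsilon'\quad(i=1,3).
$$

*Proof.* Take a maximizer in (1), and extend $W$ to $\mathbb R^5$ as $W\oplus\operatorname{diag}(0,1)$. Theorem 2 gives $\Gamma(\beta)>\beta$, so all three $v_i$ are nonzero. We make both terms of the minimum equal to $\Gamma(\beta)$.

First rotate $v_3$ toward $\|v_3\|e_4$. The second term starts at or above $\Gamma(\beta)$ and ends at $\|v_1+v_2\|_W^2\le\beta$. Stop when it equals $\Gamma(\beta)$.

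Next keep $v_1+v_2$ fixed. In the plane of $v_1$ and $v_2$, move $v_1$ toward $v_1+v_2$ along the circle with diameter $[0,v_1+v_2]$. Stop when the first term equals $\Gamma(\beta)$.

Both motions preserve the constraints in (1). The final $v_i$ are again nonzero, because $\Gamma(\beta)>\beta$. In an eigenbasis of $W$, put $Q=W^{1/2}$ and $\phi_i=v_i/\|v_i\|^2$. Then $w_i=v_1+\dots+v_i$.

The $w_i$ depend continuously on the linearly independent $\phi_i$. We may therefore round all entries to rationals, keeping the largest entry of $Q$ equal to $1$. ∎

Here and in Appendix D, Lemma 2 and Theorem 1 are applied with accuracy equal to a sufficiently small multiple of $\varepsilon$.

**(a)** For each proper subset $S^*$ of $[L]$, form a switch system with $L+2$ equations:

- $\phi_1$ is switched on by $\emptyset$;
- $\phi_2$ is switched on by $S^*$;
- $L$ copies of $\phi_3$ are switched on by the sets $S^*\cup\{l\}$ for $l\notin S^*$, each set being used at least once.

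Then

$$
u_S=\begin{cases}w_1,&S\not\supseteq S^*,\\ w_2,&S=S^*,\\ w_3,&S\supsetneq S^*.\end{cases}
$$

These $2^L-1$ systems differ only in their sets, so Theorem 1 gives widenings with a common profile. In each of them $O(S^*)\le(\beta+\varepsilon)B$. Every other mask has $O(S)\ge(\Gamma(\beta)-\varepsilon)B$, and the number $\Gamma(\beta)/2$ is a valid answer to its trial. We give this answer to every trial other than $S^*$.

Fix the rule's randomness, and run it with every answer equal to $\Gamma(\beta)/2$. Its trials and output form a list of at most $k+1$ masks, and this list does not depend on $S^*$. If $S^*$ is not on the list, the actual run is identical and its output is not $S^*$. This happens with probability at least $1-(k+1)/(2^L-1)$.

**(b)** For each $S^*$ of size $n$, take $p=1$ and let each singleton $\{l\}$ with $l\notin S^*$ switch on the equation $u=1$. Then $u_S=0$ if $S\subseteq S^*$, and $u_S=1$ otherwise. Among masks of size at least $n$, only $S^*$ has $u_S=0$. Answer all other trials with $1/2$, and repeat the argument of (a) with $\binom Ln$ candidates. ∎

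## D Proof of Theorem 4

By Theorem 1(iii), it suffices to construct suitable rational switch systems in polynomial time. We apply that theorem to the following checkpoint. It has $d=1$, distinct integer inputs, five old examples with label $0$, and $q+1$ new examples with label $1$. Each layer has one filter with weight $0$ and bias $1$, and the head is zero.

**(a)** We reduce from 3-SAT. Given a formula with $m$ variables, take $L=2m$, with one layer for each literal. Call a mask *full* if it contains a literal of every variable. A *conflict* is either the pair of literals of one variable or the set of negations of the literals of one clause. The full masks that contain no conflict are exactly the sets of true literals of satisfying assignments.

Take $\phi_1,\phi_2,\phi_3,Q$ from Lemma 2, and let $\Lambda$ be a large integer. The unknowns are $u\in\mathbb R^5$, $s\in\mathbb R^m$ and $s'\in\mathbb R^{m+1}$, and $Q$ is extended by zeros. The following equations, rescaled to have right side $1$, are always on:

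$$
\langle\phi_1,u\rangle=1,\qquad
\langle\phi_2,u\rangle+\Lambda\sum_{i=1}^ms_i=m+1,\qquad
\langle\phi_3,u\rangle+\Lambda\sum_{i=1}^{m+1}s'_i=m+2 .
$$

Each literal of variable $i$ switches on $\Lambda s_i=1$ and $\Lambda s'_i=1$. Each conflict switches on $\Lambda s'_{m+1}=1$. All the equations hold when $u=w_3$ and every other unknown equals $1/\Lambda$.

Define

$$
i(S)=\begin{cases}1,&S\text{ is not full},\\ 2,&S\text{ is full and contains no conflict},\\ 3,&S\text{ is full and contains a conflict}.\end{cases}
$$

The equations switched on by $S$ force $\langle\phi_i,u\rangle=1$ for all $i\le i(S)$.

Conversely, $u=w_{i(S)}$ extends to a solution. Set all other unknowns to $1/\Lambda$, and then correct each violated sum using one unknown that is otherwise unconstrained. If $S$ misses variable $i$, use $s_i$ and $s_i'$. If $i(S)=2$, use $s'_{m+1}$. This solution has $\|(s,s')\|\le c\sqrt m/\Lambda$, where $c$ depends only on the $\phi_i$.

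As in (4), Pythagoras' theorem now gives

$$
\|u_S-(w_{i(S)},0,0)\|\le c\sqrt m/\Lambda .
$$

Take $\Lambda$ to be a large constant multiple of $m$, and note that $i([L])=3$. In the resulting checkpoint, masks that encode satisfying assignments forget at most $(\beta+\varepsilon)B$. All other masks forget at least $(\Gamma(\beta)-\varepsilon)B$.

**(b)** We reduce from Independent Set on graphs with at least one edge. Use one layer per vertex and $p=1$, and let each edge switch on the equation $u=1$. Independent sets then forget at most $\varepsilon B$, and all other masks forget at least $(1-\varepsilon)B$.

In both reductions, a permitted mask below the upper threshold is itself a solution of the original instance. This proves the last assertion. ∎

## E Proof of Theorem 5

**Necessity.** By (8), the vectors $d_S=\delta_S/C$ satisfy (2), and $\widehat O(S)/B=\|d_S\|_W^2$ with $W=H/\lambda$. Compress $W$ to the span of the $d_S$, which has dimension at most $2^L$. The functions obtainable from (2) in that dimension form a compact set. Since $|O-\widehat O|\le\varepsilon B$, every limit of $O/B$ belongs to this set.

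**Sufficiency.** Work in an eigenbasis of $W$, append one unused coordinate, and put $Q=W^{1/2}\oplus1$. For each mask $A$ with $d_A\ne0$, let $A$ switch on the equation

$$
\big\langle d_A/\|d_A\|^2,\ u\big\rangle=1 .
$$

By (2), $d_S$ solves every equation that $S$ switches on. In particular, $d_{[L]}$ solves all of them. The vector $d_S$ is either zero or a multiple of the normal of one of these equations, so it is the shortest solution. Thus $u_S=d_S$, and Theorem 1 applies with $q\le2^L$ and $\operatorname{rank}Q\le2^L+1$.

**Sharpness of $1/3$.** Take $d_\emptyset=(\sqrt{2/3},0)$, and $d_S=(\sqrt{2/3},\sqrt{1/3})$ for every nonempty $S$. Let $W$ be the projection onto the line through $(\sqrt{2/3},-\sqrt{1/3})$. Then (2) holds, and for every nonempty $S$,

$$
g(\emptyset)-g(S)=\tfrac49-\tfrac19=\tfrac13 .
$$

∎
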